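\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Os}{\mathcal O}
\newcommand{\Ps}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator*{\argmax}{arg\,max}
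\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{When Can Randomized Incentives Identify a LATE in a Multi-Arm RCT?\\[4pt]
\large A Characterization under Linear Deviation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an experimenter who can randomize the cost of every arm over a bounded range, and close some arms, can identify a margin-specific treatment effect without eliciting preferences. Subjects maximize benefit minus a linear cost. Benefits have full support, outcomes are unrestricted, and sensitivity to each arm's cost may vary across subjects. Call two arms linked if the ratio of their sensitivities is the same for everyone. Under regularity conditions, including that the other ratios are atomless, we characterize when some design identifies the effect of \(t\) against \(s\) for some group. After every other closable arm is closed, either \(t\) and \(s\) must be linked, or all arms except \(s\), or all arms except \(t\). Otherwise, two populations generate the same data under every design, although every group's effect exceeds a positive constant in one and falls below its negative in the other. When log sensitivities are then scaled by \(\varepsilon\), the ambiguity that remains for the best group is of exact order \(\varepsilon\).
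\end{abstract}

\section{Introduction}\label{sec:intro}

The administrator of a social experiment seldom controls everything her subjects can do. People denied a training program find training elsewhere \citep{hhsk2000}, and children denied Head Start attend other preschools \citep{kw2016}. With two treatments, such behavior changes only whose effect is measured: an encouragement identifies a local average treatment effect (LATE) for those who respond to it \citep{ia1994}. With three or more, one encouragement moves different people between different pairs of treatments. The effect of one given treatment against another, called a \emph{margin-specific} effect, is then hard to isolate.

\citet{kaji2026} proves that a conventional multi-arm randomized controlled trial (RCT) identifies no such effect for any group, even under strong monotonicity conditions. He models noncompliance as a choice with costly deviations and proposes to survey subjects about their favorite arm before randomizing. The design works when every deviation leads to the reported arm. Subjects must therefore know in advance what they will want, and either their behavior or the administrator must keep them from going elsewhere.

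Our first question is whether the survey can be replaced by richer randomization. If subjects respond to costs, the administrator can vary those costs through fees, vouchers, or paperwork. She can do so continuously and separately for each arm, and she can withhold any program that she alone supplies. There is reason to hope that this suffices, since continuous instruments do identify margin-specific effects in \citet{ls2018} and \citet{m2022}. Those results, however, restrict how responses to the instruments differ across people. The two-treatment LATE theorem needs no restriction on the strength of a person's response.

We answer the question for linear costs. Each subject has her own benefit from each arm and her own \emph{sensitivity} to each arm's cost. Benefits have full support and finite costs are bounded, so an open arm is always chosen by someone. Two arms are \emph{linked} if the ratio of their sensitivities is common to all subjects. Fix a margin \((t,s)\), and discard all other arms that the administrator can close. Under density bounds on benefits, and with nonconstant ratios atomless, Theorem~\ref{thm:main} shows that some design identifies an effect on this margin for some group if and only if
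\begin{quote}
\(t\) and \(s\) are linked, or all remaining arms other than \(s\) are linked, or all remaining arms other than \(t\) are linked.
\end{quote}
Table~\ref{tab:links} lists examples. Sufficiency follows from adaptations of known arguments. Our contribution is necessity. It holds even if the researcher knows the distribution of preferences and observes outcomes at every feasible vector of costs.

\begin{table}[t]
\centering
\caption{Margins on which some design identifies some group's effect.}\label{tab:links}
\small
\begin{tabular}{cll}
\toprule
Arms & Classes of linked arms & Margins\\
\midrule
3 & \(\{1,2,3\}\) & All\\
3 & \(\{1,2\},\{3\}\) & All\\
3 & \(\{1\},\{2\},\{3\}\) & None\\
4 & \(\{1,2,3\},\{4\}\) & All\\
4 & \(\{1,2\},\{3,4\}\) & \((1,2)\) and \((3,4)\)\\
4 & \(\{1,2\},\{3\},\{4\}\) & \((1,2)\)\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize \emph{Notes:} Consequences of Theorem~\ref{thm:main} when no arm can be closed.}
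\end{table}

Our second question is how serious the failure is. With continuous instruments, one might expect to approach identification by taking ever narrower groups of marginal subjects. The same theorem rules this out. When the condition fails, there are two populations with the same preferences that no design can distinguish. In the first, \(t\) is never worse than \(s\) and is better for at least a fixed share of every preference type. In the second, the roles are reversed. One pair of populations thus defeats all groups and all designs at once.

Our third question is whether it is enough for arms to be nearly linked. We scale log sensitivities by \(\varepsilon\), so that the model approaches the usual additive random utility model. For binary outcomes with success probabilities away from zero and one, Theorem~\ref{thm:order} shows that the shortest identified interval over all groups has length of exact order \(\varepsilon\). In a mixed logit example, the same heterogeneity changes the data only at order \(\varepsilon^2\). It can therefore matter more than sampling error while escaping every specification test (Corollary~\ref{cor:test}).

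The closest negative result is \citet[Theorem~2]{kaji2026}, from which we take the question of identification for \emph{any} group and the idea of aligning weights under two treatments. His instrument takes one value per arm. His compliance class also satisfies ordered and unordered monotonicity, which our model need not, so neither theorem contains the other. \citet{goff2025} characterizes identification without outcome restrictions for finite instruments. \citet{nps2023} allow general instruments and show that a target is identified exactly when it lies in the closure of the range of a linear map. Our Lemma~\ref{lem:duality} is an elementary quantitative form of that principle. Such criteria leave open whether any group passes the test in a given model, and deciding this is our main task.

On the positive side, \citet{huv2008} isolate a margin by driving the other alternatives out of use. \citet{ls2018} and \citet{tsuda2022} use continuous instruments with thresholds common to all subjects. \citet{m2022} weakens the selection model to unordered partial monotonicity and adds that marginal compliers with different instruments have comparable outcomes. Every subject in our model satisfies his monotonicity inequalities, so our theorem shows that some further assumption is indispensable, whatever the group or estimand. With discrete instruments, \citet{ls2026} and \citet{knp2026} derive bounds.

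Heterogeneous sensitivities have also been studied with a binary treatment. \citet{mtw2021} show that they violate Imbens--Angrist monotonicity when there are several instruments, although each instrument separately still yields a LATE. \citet{gh2015} identify effects with random coefficients in a binary selection equation. A third treatment is what makes this heterogeneity an obstacle to identification for all groups.

Several matters lie outside our scope. We maintain exclusion and no interference, and we do not restrict the dependence of outcomes on preferences. The characterization concerns linear costs, although the indistinguishable populations also belong to every larger model. We do not compute the constants in our bounds. In particular, a large enough effect may still be signed by partial identification.

Section~\ref{sec:setup} sets up the experiment. Section~\ref{sec:routes} gives the sufficient conditions, and Section~\ref{sec:impossibility} shows that they are exhaustive. Section~\ref{sec:design} draws the implications for design. All proofs are in the appendices.

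\section{Multi-arm experiments with randomized costs}\label{sec:setup}

Let \(\K=\{1,\ldots,K\}\) index the arms. A nonempty subset \(\Os\) contains the arms that the administrator cannot close, such as taking no program or using an outside provider. An \emph{offer} is a vector of cost levels in
\[
\Ps=\bigl\{p\in([0,1]\cup\{\infty\})^K:\ p_d<\infty\text{ for all }d\in\Os\bigr\}.
\]
Arm \(d\) is closed if \(p_d=\infty\). The open arms form the offer's \emph{menu}.

A subject's \emph{type} is \(\theta=(B,\beta)\), where \(B\in\R^K\) lists perceived benefits and \(\beta\in(0,\infty)^K\) lists sensitivities. Under offer \(p\), she takes
\begin{equation}\label{eq:choice}
R(p)\in\argmax_{d\in\K}\ B_d-\beta_dp_d .
\end{equation}
Let \(e_z\) be the \(z\)th unit vector and \(\one\) the vector of ones. Conventional assignment to \(z\) is the offer \(\one-e_z\), under which \(z\) is free and a deviation to \(d\) costs \(\beta_d\). On these \(K\) offers, \eqref{eq:choice} is the destination-dependent cost model of \citet[Section~5.2.2]{kaji2026}, which is an encouragement design in the sense of \citet{bht2026}. If \(\beta\) is the same for everyone, it is an additive random utility model.

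A \emph{population} is a joint law of \(\theta\) and integrable potential outcomes \(\mathbf Y=(Y_1,\ldots,Y_K)\). We write \(P\) for the law of \(\theta\). A \emph{design} is a distribution of the offer \(Z\) on \(\Ps\).

\begin{assumption}[Exclusion and random offers]\label{ass:random}
The researcher observes \((Y,D,Z)\), where \(D=R(Z)\), \(Y=Y_D\), and \(Z\) is independent of \((\theta,\mathbf Y)\).
\end{assumption}

\begin{assumption}[Benefits]\label{ass:benefits}
Given \(\beta\), the differences \((B_d-B_K)_{d<K}\) have a density that is bounded away from zero on each compact set. For each \(S\subseteq\K\) with \(|S|\ge2\) and each \(j\in S\), the conditional density of \((B_d-B_j)_{d\in S\setminus\{j\}}\) is bounded above. All bounds are uniform in \(\beta\).
\end{assumption}

Logit benefits and nondegenerate probit benefits qualify, and their means may be bounded functions of \(\beta\). Under this assumption, ties in \eqref{eq:choice} have probability zero at each offer.

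\begin{definition}[Linked arms]
Arms \(d\) and \(j\) are \emph{linked} if \(\beta_d/\beta_j\) is almost surely constant.
\end{definition}

Being linked is an equivalence relation. It allows some subjects to be far more cost-sensitive than others. It fails, for example, if one arm's cost is paid in time and another's in money, and people value time differently.

\begin{assumption}[Sensitivities]\label{ass:sens}
The vector \(\log\beta\) is bounded. Either \(\beta_d/\beta_j\) has no atoms for every unlinked pair \(d,j\), or \(\beta\) takes exactly two values.
\end{assumption}

\subsection{Groups and margin-specific effects}

\begin{definition}[Group effect]
A \emph{group} is a measurable weight \(w(\theta)\ge0\) with \(\E w=1\). Its effect on the margin \((t,s)\), \(t\ne s\), is
\[
\tau_w=\E[w(\theta)(Y_t-Y_s)],
\]
whenever this expectation exists.
\end{definition}

Normalized indicators of complier sets give LATEs, and general weights give their convex combinations. A design \emph{identifies} \(\tau_w\) if any two populations that have type law \(P\) and generate the same law of \((Y,D,Z)\) have the same \(\tau_w\). Treating \(P\) as known strengthens the negative results and lets the group be tailored to \(P\). The positive results will use nothing about \(P\) beyond the constant ratios of linked arms.

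By the \emph{complete data} we mean the laws of \((Y_{R(p)},R(p))\) for all \(p\in\Ps\). Two populations with the same complete data are indistinguishable under every design. This remains so if subjects are sampled independently and each offer is chosen in light of earlier observations. We write
\[
\mu_d(p)=\E[Y_d\ind{R(p)=d}],\qquad \pi_d(p)=P(R(p)=d).
\]

\section{Existing routes to identification}\label{sec:routes}

This section adapts known arguments to our setting. They supply the sufficiency half of the characterization.

\subsection{A linked margin}

Consider subjects who are about to switch between \(t\) and \(s\). Raising \(p_s\) brings some of them into \(t\) and reveals their \(Y_t\). Raising \(p_t\) brings some into \(s\) and reveals their \(Y_s\). The first change samples marginal subjects in proportion to \(\beta_s\), and the second in proportion to \(\beta_t\). If the two arms are linked, the samples have the same composition. This is the reasoning of \citet{m2022}, which we state in an averaged form.

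Let \(h(p_t,p_s)\ge0\) be a smooth nonzero function with compact support in \((0,1)^2\). Hold the other cost levels at one, write \(\partial_d=\partial/\partial p_d\), and define
\begin{equation}\label{eq:uh}
u_h=-\iint\partial_sh\;\ind{R(p)=t}\,dp_t\,dp_s,\qquad
v_h=-\iint\partial_th\;\ind{R(p)=s}\,dp_t\,dp_s .
\end{equation}

\begin{proposition}[Linked margin]\label{prop:margin}
Under Assumptions~\ref{ass:random} and~\ref{ass:benefits}, \(u_h\) is bounded and nonnegative, \(\E u_h>0\), and \(v_h=(\beta_t/\beta_s)u_h\). If \(t\) and \(s\) are linked, the group \(w=u_h/\E u_h\) has effect
\[
\tau_w=\frac{\iint\mu_t\,\partial_sh}{\iint\pi_t\,\partial_sh}
-\frac{\iint\mu_s\,\partial_th}{\iint\pi_s\,\partial_th}.
\]
\end{proposition}

\subsection{Linked alternatives}\label{sec:alternatives}

The second route assigns \(s\) and raises the cost of all other open arms together. It works if a common increase does not change where a subject would go. Linearity plays no role, so we state the result for general payoffs.

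Fix a menu \(T\) containing \(t\) and \(s\). Arm \(s\) pays \(U_s\), and arm \(d\in T\setminus\{s\}\) pays \(U_d(x_d)\) at a randomized cost level \(x_d\in[0,1]\). Define \(R(x)\), \(\mu_d(x)\), and \(\pi_d(x)\) as before, with ties involving \(s\) resolved in favor of \(s\).

\begin{proposition}[Linked alternatives]\label{prop:alternatives}
Maintain Assumption~\ref{ass:random} for these payoffs. Suppose that, for almost every subject, each \(U_d(\cdot)\) is continuous and strictly decreasing, and one arm in \(T\setminus\{s\}\) is strictly the best among those arms at every common cost level. Let \(G=\{R(0)=t,\ R(\one)=s\}\) have positive probability. Then
\begin{equation}\label{eq:staircase}
\E[Y_t-Y_s\mid G]=
\frac{\displaystyle\mu_t(0)-\mu_t(\one)-\lim_{m\to\infty}\sum_{k=1}^m
\Bigl[\mu_s\bigl(\tfrac km\one\bigr)-\mu_s\bigl(\tfrac km\one-\tfrac1m e_t\bigr)\Bigr]}
{\pi_t(0)-\pi_t(\one)}.
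\end{equation}
\end{proposition}

With three arms and smooth probabilities, this amounts to integrating the formula of \citet{m2022} along the diagonal. The limit is an outcome-weighted version of the competing-risks identity of \citet{tsiatis1975}.

To apply the result to \eqref{eq:choice}, suppose that \(\beta_d=k_d\beta_t\) for constants \(k_d\), \(d\in T\setminus\{s\}\), and let \(k_*\) be the smallest of them. Set \(p_s=0\) and \(p_d=k_*x_d/k_d\). Then \(U_d(x_d)=B_d-k_*\beta_tx_d\), so the hypotheses hold, and \(P(G)>0\) by Assumption~\ref{ass:benefits}.

\subsection{Comparing the conditions}

Closing arms makes the second route easier. The smallest feasible menu containing \(t\) and \(s\) is
\[
\K_0=\Os\cup\{t,s\}.
\]

\begin{definition}[Linkage condition]\label{def:linkage}
The margin \((t,s)\) satisfies the \emph{linkage condition} if at least one of the sets \(\{t,s\}\), \(\K_0\setminus\{s\}\), and \(\K_0\setminus\{t\}\) consists of mutually linked arms.
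\end{definition}

If \(\K_0=\{t,s\}\), the condition holds automatically. This is the binary experiment of \citet{ia1994}, which \citet{huv2008} reach in the limit. If \(\K_0\) has three arms, the condition says that some two of them are linked. That case includes a comparison of two programs that the administrator can withhold but that subjects can decline.

\section{Impossibility in every other case}\label{sec:impossibility}

\subsection{Weighting the same group under two treatments}

A finite combination \(\sum_pb(p)\mu_t(p)\) equals \(\E[uY_t]\), where \(u=\sum_pb(p)\ind{R(p)=t}\). Let \(\V_t\) be the linear space of such functions \(u\), and define \(\V_s\) in the same way. Offer contrasts recover a group's effect if its weight can be approximated from both spaces. We measure the shortfall by the \emph{alignment gap}
\[
\gamma(w)=\dist(w,\V_t)+\dist(w,\V_s),\qquad \kappa(P)=\inf_w\gamma(w),
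\]
where distances are in \(L^1(P)\) and the infimum is over all groups.

To track the amount of heterogeneity, let \(P_\varepsilon\) be the law of \((B,\beta_1^\varepsilon,\ldots,\beta_K^\varepsilon)\) for \(0<\varepsilon\le1\). Thus \(P_1=P\). Each \(P_\varepsilon\) satisfies the same assumptions and has the same linked arms as \(P\).

\begin{lemma}[Uniform failure of alignment]\label{lem:gap}
Maintain Assumptions~\ref{ass:benefits} and~\ref{ass:sens}. If the linkage condition fails for \((t,s)\), there is \(c>0\) such that \(\kappa(P_\varepsilon)\ge c\varepsilon\) for all \(\varepsilon\in(0,1]\).
\end{lemma}

The idea is easiest to see with three open arms and exact alignment. Suppose that coefficients \(b_t(p)\) and \(b_s(p)\) generate the same weight \(w\ge0\) under \(t\) and under \(s\). For a function \(\Psi\) of the offer, put \(\Lambda_d\Psi=\sum_pb_d(p)\Psi(p)\).

A subject with sensitivities \(\beta\) ignores changes of the offer in the direction \(1/\beta\), since they raise all her costs equally. Any polynomial \(\Phi\) that is constant in this direction acts as the surplus function of a signed mixture of such subjects. Its derivatives give that mixture's choice probabilities. Integrating \(w\) against the mixture in two ways yields
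\begin{equation}\label{eq:symmetry}
\frac{\Lambda_t(\partial_t\Phi)}{\beta_t}=\frac{\Lambda_s(\partial_s\Phi)}{\beta_s}.
\end{equation}

Now take a second sensitivity vector that differs from the first in all three ratios. Some linear form \(\ell(p)\) is constant in both ignored directions, and all its coefficients are nonzero. For \(\Phi=\ell^2\) and \(\Phi=\ell^3\), equation \eqref{eq:symmetry} holds with two different values of \(\beta_t/\beta_s\). Both sides must vanish, so \(\Lambda_t\ell=\Lambda_t\ell^2=0\).

These two equations leave no room for a group. The number \(\Lambda_t\ell\) is a nonzero multiple of the integral of \(w\) over subjects who would never take the third arm. Since \(w\ge0\), those subjects have no weight. Given that, \(\Lambda_t\ell^2\) is a nonzero multiple of the integral of \(w\) over everyone else. Appendix~\ref{app:gap} extends this argument to approximate alignment, any number of arms, and varying menus.

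\subsection{From the alignment gap to nonidentification}

Call a bounded function \(\delta(\theta)\) \emph{invisible for \(d\)} if \(\E[\delta\,\ind{R(p)=d}]=0\) for every offer. For a binary outcome, adding such a function to the success probability of \(Y_d\) leaves the complete data unchanged. Invisible functions are dual to the alignment gap.

\begin{lemma}[Duality]\label{lem:duality}
Fix the type law \(P\).
\begin{enumerate}
\item[(i)] Suppose outcomes are known to be binary, and \(\Pr(Y_d=1\mid\theta)\in[a,1-a]\) for \(d\in\{t,s\}\), where \(a>0\). The values of a group's effect that are consistent with the complete data form an interval. It contains \([\tau_w-a\gamma(w),\tau_w+a\gamma(w)]\) and is contained in \([\tau_w-\gamma(w),\tau_w+\gamma(w)]\).
\item[(ii)] There are functions \(\delta_t\) and \(\delta_s\) with values in \([-1,1]\), invisible for \(t\) and \(s\) respectively, such that \(\delta_t+\delta_s\ge\kappa(P)\) almost surely.
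\end{enumerate}
\end{lemma}

The functions in part~(ii) do not depend on a group. This gives our main result.

\begin{theorem}[Characterization of identifiable margins]\label{thm:main}
Maintain Assumptions~\ref{ass:random}--\ref{ass:sens} in the choice model \eqref{eq:choice}, and fix \(t\ne s\).
\begin{enumerate}
\item[(i)] If the linkage condition holds, some design identifies \(\tau_w\) for some bounded group \(w\).
\item[(ii)] If it fails, then \(\kappa=\kappa(P)>0\), and there are populations \(Q^+\), \(Q^0\), and \(Q^-\) with type law \(P\), binary outcomes, and identical complete data, such that almost surely
\[
\begin{array}{lll}
Y_t\ge Y_s, & \E[Y_t-Y_s\mid\theta]\ge\kappa/2 & \text{under }Q^+,\\
Y_t=Y_s & & \text{under }Q^0,\\
Y_t\le Y_s, & \E[Y_t-Y_s\mid\theta]\le-\kappa/2 & \text{under }Q^-.
\end{array}
\]
In particular, no design identifies \(\tau_w\) for any group \(w\).
\end{enumerate}
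\end{theorem}

Part~(ii) also excludes weaker goals than a LATE for a fixed group. No functional of the data can be positive whenever all types gain on average and negative whenever all types lose. Limits of group effects, such as marginal treatment effects, obey the same bounds. A subpopulation defined through potential outcomes has a nonnegative effect under \(Q^+\) and a nonpositive effect under \(Q^-\), whenever these effects are defined.

Nor is the failure confined to three special populations. By Lemma~\ref{lem:duality}(i), whenever binary success probabilities lie in \([a,1-a]\), every group's identified interval has length at least \(2a\kappa\).

\begin{remark}[Other instruments]
Suppose an arbitrary randomized instrument \(z\) gives arm \(d\) the cost \(\beta_dg_d(z,X)\). Here \(g(z,X)\in\Ps\), and \(X\) is a characteristic independent of \((\theta,\mathbf Y)\). Given \((z,X)\), the subject faces an offer in \(\Ps\), so \(Q^+\), \(Q^0\), and \(Q^-\) remain indistinguishable, whether or not \(X\) is observed. This covers nonlinear cost schedules and assignment-dependent deviation costs of that form.
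\end{remark}

\section{Implications for experimental design}\label{sec:design}

\subsection{Nearly linked arms}

Exact linkage is an idealization, so its practical value depends on what happens nearby. The formula in Proposition~\ref{prop:margin} has a bias of order at most \(\varepsilon\) under \(P_\varepsilon\) when outcomes are bounded. One might try to cancel this term by choosing the group and the design more carefully. That cannot be done.

\begin{theorem}[Exact order of the ambiguity]\label{thm:order}
Maintain Assumptions~\ref{ass:random}--\ref{ass:sens}, and suppose the linkage condition fails for \((t,s)\). There are constants \(0<c\le C<\infty\) such that
\[
c\varepsilon\le\kappa(P_\varepsilon)\le C\varepsilon\qquad\text{for all }\varepsilon\in(0,1].
\]
For a population with type law \(P_\varepsilon\) and outcomes as in Lemma~\ref{lem:duality}(i), the infimum over groups of the length of the complete-data identified interval lies between \(2ac\varepsilon\) and \(2C\varepsilon\).
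\end{theorem}

A researcher might instead test the additive model and rely on it if it is not rejected. The difficulty is that symmetric heterogeneity cancels to first order in choice probabilities, while by Theorem~\ref{thm:order} its consequences for treatment effects do not.

\begin{corollary}[Specification tests give too little protection]\label{cor:test}
In the setting of Theorem~\ref{thm:order}, let the \(B_d\) be constants plus independent standard Gumbel variables, independent of \(\beta\), and let \(\E\log\beta_d=0\) for all \(d\). Let \(Q_*\) be the population with the same benefits, \(\beta=\one\), and all potential outcomes equal to one independent fair coin. There are constants \(c',C'>0\) and binary-outcome populations \(Q_\varepsilon\) with type law \(P_\varepsilon\) such that:
\begin{enumerate}
\item[(i)] every group has \(\tau_w\ge c'\varepsilon\) under \(Q_\varepsilon\);
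\item[(ii)] for every design, adaptive or not, the laws of the data from \(n\) independent subjects under \(Q_\varepsilon\) and \(Q_*\) are within \(C'\sqrt n\,\varepsilon^2\) in total variation.
\end{enumerate}
\end{corollary}

Suppose \(n^{-1/2}\ll\varepsilon\ll n^{-1/4}\). The data are then asymptotically indistinguishable from those of a plain logit model in which treatment has no effect. Yet the effect for every group is much larger than \(n^{-1/2}\).

\subsection{The role of the survey}

Our results clarify what the survey in \citet{kaji2026} contributes. Consider first his model with a deviation cost that is uniform across arms. Suppose the administrator can waive part of that cost, so that \(U_s=B_s\) and \(U_d(x_d)=B_d-\Gamma(x_d)\). The function \(\Gamma\) may be specific to the subject. It is continuous and strictly increasing, with \(\Gamma(0)=0\) and \(\Gamma(1)\) equal to the full cost. With distinct benefits, the set \(G\) in Proposition~\ref{prop:alternatives} consists of the subjects whose favorite is \(t\) and who comply when assigned to \(s\). Formula \eqref{eq:staircase} then recovers his estimand \(\tau_{t,s}\) without a survey, at the price of infinitely many cost levels.

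When the linkage condition fails, randomization offers no substitute. Under conventional assignment, a subject in \eqref{eq:choice} takes either the assigned arm or the maximizer of \(B_d-\beta_d\). If a survey recorded this arm, the Wald ratio of \citet[Theorem~7]{kaji2026} would identify a group effect and would distinguish \(Q^+\) from \(Q^-\). The next-best field plays this role in \citet{klm2016}. One accurate report per subject thus carries information that the complete data lack.

The report must be informative about the eventual choice. If types are realized only after the survey, so that reports are independent of \((\theta,\mathbf Y)\), a report-dependent offer is simply another design, and Theorem~\ref{thm:main} applies to it.

\section{Conclusion}

Within a linear model of costly deviation, and under our support and regularity conditions, we have determined the margins on which randomized incentives can identify a group effect. Identification requires that the other arms can be closed or that certain sensitivities are proportional across subjects. Otherwise, every group's effect remains ambiguous by at least a fixed amount, and this amount is of first order in the heterogeneity. An experimenter who cannot close the other arms, and cannot defend proportional sensitivities, needs either a restriction on outcomes or information about individual subjects beyond their responses to one random offer.

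\appendix

\section{Failure of group alignment}\label{app:gap}

Throughout this appendix, the linkage condition fails. Hence \(t\) and \(s\) are unlinked, some arm in \(\Os\setminus\{t,s\}\) is not linked to \(t\), and some arm in \(\Os\setminus\{t,s\}\) is not linked to \(s\).

Fix \(L>1\) such that \(L^{-1}<\beta_d<L\) almost surely for all \(d\). The same bounds hold under every \(P_\varepsilon\), and we consider only sensitivity vectors that satisfy them. An arm whose benefit is more than \(L\) below that of an open arm is never chosen. Products and quotients of vectors are taken coordinate by coordinate.

For nonempty \(S\subseteq\K\), we work with functions of \(B_S=(B_d)_{d\in S}\) that are unchanged when a constant is added to all coordinates. We integrate them by fixing one coordinate and using Lebesgue measure on the others. The result does not depend on which coordinate is fixed or on its value. If \(|S|=1\), the integral is the value of the function. Identities involving choice indicators hold outside the null set of ties. Write \(g^-=\max\{-g,0\}\) and
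\[
\osc(B_S)=\max_{d\in S}B_d-\min_{d\in S}B_d,\qquad
\|g\|_S=\int|g|\,\ind{\osc(B_S)\le4L}.
\]
If \(g\) depends only on \(B_{S'}\) for a nonempty \(S'\subseteq S\), then
\begin{equation}\label{eq:lift}
\|g\|_S\le(8L)^{|S\setminus S'|}\|g\|_{S'}.
\end{equation}

Fix \(\eta,\varepsilon\in(0,1]\). Call two sensitivity vectors \(\beta,\beta'\) \emph{separated} if \(\rho=\beta/\beta'\) satisfies
\begin{equation}\label{eq:separated}
\rho_d=\rho_j\ \text{ for linked }d,j,\qquad
\eta\varepsilon\le|\rho_d-\rho_j|\le\varepsilon/\eta\ \text{ for unlinked }d,j.
\end{equation}
The constant \(C\) may change between appearances. It never depends on \(\varepsilon\), on the sensitivity vectors, or on the coefficients of a contrast.

\begin{lemma}[One menu and two sensitivity vectors]\label{lem:two}
Let \(T\supseteq\K_0\), and let \(\beta,\beta'\) be separated. For finitely supported real functions \(b_t,b_s\) on \([0,1]^T\), define
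\[
u(B_T)=\sum_pb_t(p)\ind{R(p)=t},\qquad v(B_T)=\sum_pb_s(p)\ind{R(p)=s},
\]
where \(R\) is the choice from menu \(T\) with sensitivities \(\beta\). Define \(u',v'\) with the same coefficients and sensitivities \(\beta'\). Then
\[
\|u\|_T\le C\Delta,\qquad
\Delta\coloneqq\|u^-\|_T+\varepsilon^{-1}\bigl(\|u-v\|_T+\|u'-v'\|_T\bigr),
\]
where \(C\) depends only on \(K\), \(L\), and \(\eta\).
\end{lemma}

\begin{proof}
Put \(\Lambda_d\Psi=\sum_pb_d(p)\Psi(p)\) for \(d\in\{t,s\}\). For a polynomial \(\Phi\) on \(\R^T\), let \(|\Phi|\) be its largest coefficient in absolute value. Call \(\Phi\) \emph{\(\beta\)-invariant} if it is constant in the direction \(1/\beta\), and \emph{jointly invariant} if it is also \(\beta'\)-invariant. Steps~1 and~2 show that \(\Lambda_t\) is small on jointly invariant polynomials. Steps~3 and~4 deduce that \(u\) is small.

\textit{Step 1 (approximate symmetry).} Let \(\Phi\) be \(\beta\)-invariant of degree at most \(K\). We show that
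\begin{equation}\label{eq:approx}
\bigl|\beta_t^{-1}\Lambda_t(\partial_t\Phi)-\beta_s^{-1}\Lambda_s(\partial_s\Phi)\bigr|
\le C|\Phi|\,\|u-v\|_T .
\end{equation}
The construction is a signed version of the recovery of a taste distribution from a surplus function \citep{mcfadden1981}.

Fix a smooth function \(\chi\) on \(\R^T\) that is unchanged by common shifts, equals one where \(\osc\le2L\), and vanishes where \(\osc\ge3L\). The function \(F(y)=\chi(y)\Phi(y/\beta)\) is also unchanged by common shifts. Let \(\nu\) be its mixed derivative, taken once in each coordinate of \(T\). Then \(|\nu|\le C|\Phi|\), and \(\nu\) vanishes where \(\osc>3L\).

Take \(p\in[0,1]^T\) and \(d\in T\), and put \(y=\beta p\). Fix the coordinate \(B_d\) at \(y_d\). Then \(R(p)=d\) exactly when \(B_j<y_j\) for all \(j\ne d\). Integrating in these coordinates gives
\[
\int\nu(B_T)\ind{R(p)=d}=\frac{\partial F}{\partial y_d}(y)=\beta_d^{-1}\partial_d\Phi(p).
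\]
The last equality holds because \(\osc(y)<L\), so that \(\chi=1\) near \(y\). The left side of \eqref{eq:approx} is therefore \(|\int\nu(u-v)|\), which proves the bound. The same argument applies to \(\beta'\), \(u'\), and \(v'\).

\textit{Step 2 (jointly invariant polynomials).} Let \(\Phi\) be jointly invariant of degree at most \(K\). Multiply \eqref{eq:approx} by \(\beta_s\), multiply its primed version by \(\beta_s'\), and eliminate \(\Lambda_s(\partial_s\Phi)\). Since
\[
\Bigl|\frac{\beta_s}{\beta_t}-\frac{\beta_s'}{\beta_t'}\Bigr|
=\frac{\beta_s'}{\beta_t}\,|\rho_s-\rho_t|\ge L^{-2}\eta\varepsilon,
\]
we obtain \(|\Lambda_t(\partial_t\Phi)|\le C|\Phi|\Delta\).

We next check that every jointly invariant polynomial is such a derivative. Choose \(j\in T\setminus\{t,s\}\) not linked to \(s\), and set
\[
\ell(p)=\frac{(\rho_s-\rho_j)\beta_tp_t+(\rho_j-\rho_t)\beta_sp_s+(\rho_t-\rho_s)\beta_jp_j}{(\rho_s-\rho_j)\beta_t}.
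\]
This form vanishes at \(1/\beta\) and at \(1/\beta'\). It satisfies \(\partial_t\ell=1\), and \(|\ell|\le C\) by \eqref{eq:separated}. Given a jointly invariant \(\Psi\) of degree at most \(K-1\), define
\[
\Phi(p)=\int_0^{\ell(p)}\Psi\bigl(p-\ell(p)e_t+\lambda e_t\bigr)\,d\lambda .
\]
Then \(\Phi\) is a jointly invariant polynomial of degree at most \(K\), with \(|\Phi|\le C|\Psi|\). Because \(p-\ell(p)e_t\) does not depend on \(p_t\), we have \(\partial_t\Phi=\Psi\). Hence, for every such \(\Psi\),
\begin{equation}\label{eq:small}
|\Lambda_t\Psi|\le C|\Psi|\Delta .
\end{equation}

\textit{Step 3 (restriction to fewer arms).} For nonempty \(S\subseteq T\), define \(u_S\) and \(v_S\) like \(u\) and \(v\), but with the choice restricted to \(S\). Thus \(u_S=0\) if \(t\notin S\), and \(v_S=0\) if \(s\notin S\). If each \(B_j\), \(j\in T\setminus S\), is more than \(L\) below \(\max_SB\), then \(u=u_S\) and \(v=v_S\). Let each such \(B_j\) range over \((\max_SB-L-1,\max_SB-L)\). If \(\osc(B_S)\le4L\), then \(\osc(B_T)\le4L\), so
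\begin{equation}\label{eq:restrict}
\|u_S\|_S\le\|u\|_T,\qquad \|u_S^-\|_S\le\|u^-\|_T,\qquad \|u_S-v_S\|_S\le\|u-v\|_T .
\end{equation}

For \(d\in T\setminus\{t\}\), put \(x_d=B_d-B_t\) and \(q_d(p)=\beta_dp_d-\beta_tp_t\in(-L,L)\). For \(A\subseteq T\setminus\{t\}\),
\[
u_{A\cup\{t\}}(x_A)=\sum_pb_t(p)\prod_{d\in A}\ind{x_d<q_d(p)}.
\]
Let \(\varphi\) be a polynomial in \(q\). Apply the fundamental theorem of calculus in each coordinate, starting from \(-L\), and sum against \(b_t\). This standard expansion \citep{zaremba1968} gives
\begin{equation}\label{eq:expansion}
\Lambda_t(\varphi\circ q)=\sum_{A\subseteq T\setminus\{t\}}\ \int_{[-L,L]^A}
\partial_A\varphi(x_A,-L)\,u_{A\cup\{t\}}(x_A)\,dx_A .
\end{equation}
Here \(\partial_A\) differentiates once in each coordinate of \(A\), and the coordinates outside \(A\) are set to \(-L\).

\textit{Step 4 (induction on the set of arms).} We prove that \(\|u_S\|_S\le C\Delta\) for all nonempty \(S\subseteq T\). If \(S\) omits \(t\) or \(s\), this follows from \eqref{eq:restrict}. Let \(S\supseteq\{t,s\}\), and suppose the bound holds for all its nonempty proper subsets.

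Where \(\osc(B_S)>L\), the arm \(j\) with the lowest benefit is never chosen, and \(u_S=u_{S\setminus\{j\}}\). By \eqref{eq:lift}, this region contributes at most \(C\Delta\) to \(\|u_S\|_S\). The remaining region lies in the cube \([-L,L]^{S\setminus\{t\}}\), on which \(\osc(B_S)\le2L\). Using \(|u_S|=u_S+2u_S^-\) and \eqref{eq:restrict}, we get
\[
\|u_S\|_S\le W+C\Delta,\qquad W\coloneqq\int_{[-L,L]^{S\setminus\{t\}}}u_S(x)\,dx .
\]
It remains to show that \(|W|\le C\Delta\).

Choose \(r\in T\setminus\{t,s\}\) not linked to \(t\), taking \(r\in S\) if possible. For \(d\in T\setminus\{t,r\}\), set
\[
\ell_d=q_d-a_dq_r,\qquad a_d=\frac{\rho_d-\rho_t}{\rho_r-\rho_t}.
\]
Since \(q_d(1/\beta)=0\) and \(q_d(1/\beta')=\rho_d-\rho_t\), each \(\ell_d\) is jointly invariant. By \eqref{eq:separated}, \(|a_d|\le\eta^{-2}\) and \(|a_s|\ge\eta^2\).

Suppose first that \(r\in S\), and take
\[
\Psi=\ell_s^2\prod_{d\in S\setminus\{t,s,r\}}\ell_d .
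\]
This is a homogeneous polynomial of degree \(|S|-1\) in the variables \(q_d\), \(d\in S\setminus\{t\}\). The coefficient of their product is \(-2a_s\), because each \(q_d\) with \(d\notin\{s,r\}\) occurs only in \(\ell_d\). In \eqref{eq:expansion}, the term \(A=S\setminus\{t\}\) therefore equals \(-2a_sW\). Terms with \(A\subsetneq S\setminus\{t\}\) are at most \(C\Delta\) in absolute value by induction, and all other terms vanish. Now \eqref{eq:small} gives \(|W|\le C\Delta\).

Suppose next that \(r\notin S\). Then every \(d\in S\setminus\{t,s\}\) is linked to \(t\), so \(a_d=0\). Take
\[
\Psi=\prod_{d\in S\setminus\{t\}}\ell_d
=\prod_{d\in S\setminus\{t\}}q_d\ -\ a_sq_r\prod_{d\in S\setminus\{t,s\}}q_d .
\]
By \eqref{eq:expansion} and induction, \(\Lambda_t\) of the first product on the right is within \(C\Delta\) of \(W\). The second product does not involve \(q_s\). Its expansion contains only sets of arms that omit \(s\), so it contributes at most \(C\Delta\) in absolute value. Again \eqref{eq:small} gives \(|W|\le C\Delta\). This completes the induction, and \(S=T\) is the assertion.
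\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We work under \(P_\varepsilon\) and write \(\beta\) for its sensitivity vector. Fix a group \(w\) and functions \(u\in\V_t\), \(v\in\V_s\), each represented by a finite list of offers and coefficients. For a given \(\beta\), regard \(u\) and \(v\) as functions of \(B\), and put
\[
N(\beta)=\int\bigl(|u-v|+u^-\bigr)\ind{\osc(B)\le6L}.
\]

\textit{Step 1 (separating the menus).} For \(T\supseteq\Os\), let \(u^T\) collect the terms of \(u\) whose offers have menu exactly \(T\). Let \(\bar u^T\) collect those whose menus are contained in \(T\). Define \(v^T\) and \(\bar v^T\) likewise. All four are functions of \(B_T\).

Given \(B_T\) with \(\osc(B_T)\le4L\), set \(B_j=\max_TB+L+y_j\) for \(j\notin T\), where \(y_j\in(0,1)\). This change of variables preserves measure, and \(\osc(B)\le6L\). If an offer opens an arm outside \(T\), the subject chooses an arm outside \(T\), and her choice depends only on \(y\). Hence, on this region,
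\[
u-v=(\bar u^T-\bar v^T)(B_T)+g(y)
\]
for some function \(g\). Moreover, \(u=\bar u^T\) there if \(t\in T\), while \(\bar u^T=0\) if \(t\notin T\).

Fix \(r\in\Os\setminus\{t,s\}\). If \(B_r\) exceeds every other coordinate of \(B_T\) by more than \(L\), then \(r\) is chosen from every feasible menu contained in \(T\), so \(\bar u^T=\bar v^T=0\). Within \(\{\osc(B_T)\le4L\}\), these \(B_T\) have measure \((3L)^{|T|-1}\ge1\). Thus \(\int|g|\,dy\le N(\beta)\), and consequently
\begin{equation}\label{eq:cumulative}
\|\bar u^T-\bar v^T\|_T+\|(\bar u^T)^-\|_T\le CN(\beta).
\end{equation}
Now \(u^T=\bar u^T-\sum_{\Os\subseteq T'\subsetneq T}u^{T'}\), and the same holds for \(v\). Induction on \(T\), with \eqref{eq:lift}, gives
\begin{equation}\label{eq:menu}
\|u^T-v^T\|_T\le CN(\beta).
\end{equation}
These bounds hold for every sensitivity vector.

\textit{Step 2 (bounding the weight at one sensitivity vector).} Let \(\beta,\beta'\) be separated, and put \(M=\varepsilon^{-1}[N(\beta)+N(\beta')]\). We claim that, at \(\beta\), \(\|u^T\|_T\le CM\) for every \(T\supseteq\Os\). If \(t\notin T\), then \(u^T=0\). If \(s\notin T\), then \(v^T=0\) and \eqref{eq:menu} applies. Otherwise \(T\supseteq\K_0\). By \eqref{eq:cumulative}, \eqref{eq:lift}, and induction on \(T\),
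\[
\|(u^T)^-\|_T\le\|(\bar u^T)^-\|_T+\sum_{\Os\subseteq T'\subsetneq T}\|u^{T'}\|_T\le CM .
\]
Lemma~\ref{lem:two}, together with \eqref{eq:menu} at \(\beta\) and at \(\beta'\), proves the claim.

Given \(B_T\), let \(S\) consist of the arms in \(T\) whose benefits are within \(L\) of \(\max_TB\). Then \(u^T=u^T_S\) and \(\osc(B_S)\le L\). The upper density bounds in Assumption~\ref{ass:benefits} and \eqref{eq:restrict} therefore give
\begin{equation}\label{eq:conditional}
\E\bigl[|u|\bigm|\beta\bigr]\le C\sum_{T\supseteq\Os}\ \sum_{\varnothing\ne S\subseteq T}\|u^T_S\|_S
\le\frac C\varepsilon\bigl[N(\beta)+N(\beta')\bigr].
\end{equation}

\textit{Step 3 (averaging over pairs).} Write \(\beta=\exp(\varepsilon\zeta)\), where \(\zeta\) is bounded and its law does not depend on \(\varepsilon\). Let \(\beta'=\exp(\varepsilon\zeta')\) be an independent copy. By the mean value theorem, \(|\rho_d-\rho_j|\) lies between two fixed positive multiples of
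\[
\varepsilon\,\bigl|(\zeta_d-\zeta_j)-(\zeta_d'-\zeta_j')\bigr| .
\]
For linked arms, this quantity is zero. For unlinked arms in the atomless case, \(\zeta_d'-\zeta_j'\) has a uniformly continuous distribution function. All sufficiently short intervals then have probability at most \(K^{-2}\), and there are fewer than \(K^2/2\) pairs of arms. In the two-point case, the two values of \(\zeta\) differ in \(\zeta_d-\zeta_j\) for every unlinked pair. In either case there are \(\eta,\alpha>0\), independent of \(\varepsilon\), such that for almost every \(\beta\), the pair \(\beta,\beta'\) is separated with conditional probability at least \(\alpha\).

Average \eqref{eq:conditional} over these \(\beta'\), and then over \(\beta\). This yields
\[
\E|u|\le C\varepsilon^{-1}(1+\alpha^{-1})\,\E N(\beta).
\]
The lower density bound gives \(\E N(\beta)\le C\,\E[|u-v|+u^-]\). Also \(|u-v|\le|w-u|+|w-v|\), and \(u^-\le|w-u|\) because \(w\ge0\). Hence
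\[
1=\E w\le\E|u|+\E|w-u|\le\frac C\varepsilon\bigl(\E|w-u|+\E|w-v|\bigr).
\]
Taking the infimum over \(u\), \(v\), and \(w\) proves the lemma.
\end{proof}

\section{Identifying formulas}\label{app:formulas}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Extend \(h\) by zero. For a given \(p_t\), the subject is indifferent between \(t\) and \(s\) at \(p_s=\sigma(p_t)\coloneqq(B_s-B_t+\beta_tp_t)/\beta_s\). Let \(I(p_t)\) indicate that \(t\) beats all arms other than \(s\). Up to ties, \(\ind{R(p)=t}=I(p_t)\ind{p_s>\sigma(p_t)}\). Integrating over \(p_s\) in \eqref{eq:uh} gives
\[
u_h=\int h(p_t,\sigma(p_t))\,I(p_t)\,dp_t .
\]
This is bounded and nonnegative. For each \(\beta\), it is positive on a nonempty open set of benefits, so \(\E u_h>0\).

On the indifference line, \(s\) beats the other arms exactly when \(t\) does. The same calculation therefore expresses \(v_h\) as the integral of the same function along this line, with respect to \(dp_s=(\beta_t/\beta_s)\,dp_t\). Thus \(v_h=(\beta_t/\beta_s)u_h\). If the ratio is constant, then \(w=u_h/\E u_h=v_h/\E v_h\), and
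\[
\tau_w=\frac{\E[u_hY_t]}{\E u_h}-\frac{\E[v_hY_s]}{\E v_h}.
\]
Fubini's theorem turns this into the stated formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alternatives}]
Let \(d^*\) be the subject's best arm in \(T\setminus\{s\}\) at common cost levels. Put \(H_d=\inf\{y\in[0,1]:U_d(y)\le U_s\}\), with \(\inf\varnothing=\infty\). Then \(R(x)=s\) exactly when \(H_d\le x_d\) for all \(d\ne s\). At a common cost level she takes \(s\) or \(d^*\). It follows that
\[
G=\{d^*=t,\ 0<H_t\le1\},\qquad \ind{R(0)=t}-\ind{R(\one)=t}=\one_G .
\]
This gives \(\Pr(G)=\pi_t(0)-\pi_t(\one)\) and \(\E[Y_t\one_G]=\mu_t(0)-\mu_t(\one)\). Next,
\begin{multline*}
\sum_{k=1}^m\Bigl[\ind{R(\tfrac km\one)=s}-\ind{R(\tfrac km\one-\tfrac1me_t)=s}\Bigr]\\
=\ind{0<H_t\le1,\ H_d\le\lceil mH_t\rceil/m\text{ for all }d\ne s}.
\end{multline*}
As \(m\to\infty\), the right side tends to the indicator that \(0<H_t\le1\) and \(H_d\le H_t\) for all \(d\ne s\). If \(0<H_t\le1\), continuity gives \(U_t(H_t)=U_s\). Then \(H_d\le H_t\) is equivalent to \(U_d(H_t)\le U_t(H_t)\), and this holds for all \(d\ne s\) exactly when \(d^*=t\). The limit is therefore \(\one_G\). By dominated convergence, the limit in \eqref{eq:staircase} equals \(\E[Y_s\one_G]\).
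\end{proof}

\section{Nonidentification and its magnitude}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
For part~(i), let \(m_d(\theta)=\Pr(Y_d=1\mid\theta)\). Given \(P\), the complete data are determined by the numbers \(\E[m_d\ind{R(p)=d}]\). Other success probabilities \(\tilde m_d\) give the same data exactly when each \(\tilde m_d-m_d\) is invisible for \(d\). These \(\tilde m\) form a convex set, so the consistent effects form an interval. By the Hahn--Banach theorem,
\begin{equation}\label{eq:hb}
\dist(w,\V_d)=\max\bigl\{\E[w\delta]:\ |\delta|\le1,\ \delta\text{ invisible for }d\bigr\}.
\end{equation}
Since \(|\tilde m_d-m_d|\le1\), the effect can change by at most \(\gamma(w)\). Conversely, let \(\delta_t,\delta_s\) attain \eqref{eq:hb}. For \(|\lambda|\le a\), the functions \(m_t+\lambda\delta_t\) and \(m_s-\lambda\delta_s\) are valid success probabilities. They leave the data unchanged and move the effect by \(\lambda\gamma(w)\).

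For part~(ii), assume \(\kappa=\kappa(P)>0\), since otherwise zero functions suffice. Equip \(L^1(P)\times L^1(P)\) with the sum of the two norms. The convex set
\[
\{(w-u,\ w-v):\ w\text{ a group},\ u\in\V_t,\ v\in\V_s\}
\]
does not meet the open ball of radius \(\kappa\) about zero. By separation, there are \(\delta_t,\delta_s\) bounded in absolute value by one such that
\[
\E[\delta_t(w-u)]+\E[\delta_s(w-v)]\ge\kappa\qquad\text{for all such }w,u,v.
\]
Because \(u\) and \(v\) range over linear spaces, \(\E[\delta_tu]=\E[\delta_sv]=0\), which is invisibility. Then \(\E[w(\delta_t+\delta_s)]\ge\kappa\) for every group. Taking normalized indicators shows that \(\delta_t+\delta_s\ge\kappa\) almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part~(i), suppose first that \(t\) and \(s\) are linked. Draw \((p_t,p_s)\) uniformly from the unit square and apply Proposition~\ref{prop:margin}. If instead the arms of \(\K_0\setminus\{s\}\) are linked, close all arms outside \(\K_0\) and rescale the costs as in Section~\ref{sec:alternatives}. Give positive probability to each of the countably many offers in \eqref{eq:staircase}, and apply Proposition~\ref{prop:alternatives}. The remaining case follows by exchanging \(t\) and \(s\).

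For part~(ii), Lemma~\ref{lem:gap} with \(\varepsilon=1\) gives \(\kappa>0\). Take \(\delta_t,\delta_s\) from Lemma~\ref{lem:duality}(ii), and let \(\xi\) be uniform on \([0,1]\) and independent of \(\theta\). For \(\lambda\in\{1,0,-1\}\), define
\[
Y_t=\ind{2\xi\le1+\lambda\delta_t},\qquad
Y_s=\ind{2\xi\le1-\lambda\delta_s},
\]
and \(Y_d=\ind{2\xi\le1}\) for the other arms. Call these populations \(Q^+\), \(Q^0\), and \(Q^-\). By invisibility, all three have \(\mu_d(p)=\pi_d(p)/2\) for every arm and offer, so their complete data agree. The ordering of \(Y_t\) and \(Y_s\) follows from \(\delta_t+\delta_s\ge\kappa\), and \(\E[Y_t-Y_s\mid\theta]=\lambda(\delta_t+\delta_s)/2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The lower bound is Lemma~\ref{lem:gap}. For the upper bound, form \(u_h\) and \(v_h\) under \(P_\varepsilon\). By Fubini's theorem, \(\E[\delta u_h]=0\) for every \(\delta\) invisible for \(t\). The Hahn--Banach theorem then places \(u_h\) in the closure of \(\V_t\). Likewise, \(v_h\) is in the closure of \(\V_s\). Under \(P_\varepsilon\), the ratio of any two sensitivities is within \(C\varepsilon\) of one, so Proposition~\ref{prop:margin} gives \(|u_h-v_h|\le C\varepsilon u_h\). Hence \(\gamma(u_h/\E u_h)\le C\varepsilon\). The statement about intervals follows from Lemma~\ref{lem:duality}(i).
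\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let \(Q_\varepsilon\) be the population \(Q^+\) constructed above for the type law \(P_\varepsilon\). Theorem~\ref{thm:order} gives part~(i) with \(c'=c/2\).

Under both \(Q_\varepsilon\) and \(Q_*\), and at every offer, \(Y\) is a fair coin independent of \(D\). Only the choice probabilities differ. With \(\zeta=\log\beta\) drawn under \(P\), and location constants \(\bar B_d\), the probability of an arm \(d\) in the menu \(T\) is
\[
\pi_d^\varepsilon(p)=\E\left[\frac{\exp\{\bar B_d-p_d\exp(\varepsilon\zeta_d)\}}
{\sum_{j\in T}\exp\{\bar B_j-p_j\exp(\varepsilon\zeta_j)\}}\right],
\]
and \(\varepsilon=0\) corresponds to \(Q_*\). The derivative in \(\varepsilon\) at zero is linear in \(\E\zeta\), so it vanishes. The second derivative is bounded uniformly over offers and \(\varepsilon\in[0,1]\). Thus \(|\pi_d^\varepsilon(p)-\pi_d^0(p)|\le C\varepsilon^2\). The probabilities \(\pi_d^0(p)\) of open arms are bounded away from zero. The Kullback--Leibler divergence of one observation is therefore at most
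\[
\sum_{d\in T}\frac{[\pi_d^\varepsilon(p)-\pi_d^0(p)]^2}{\pi_d^0(p)}\le C\varepsilon^4
\]
at every offer. By the chain rule, the divergence of \(n\) observations is at most \(Cn\varepsilon^4\) under any adaptive design. Pinsker's inequality gives part~(ii).
\end{proof}

\end{document}
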